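\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}
\title[A short proof of a semi-discrete stochastic Carleman estimate]{A short proof of the Carleman estimate for semi-discrete stochastic parabolic operators on a cube, with applications to controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 93B07, 60H15, 65M06}
\keywords{Finite differences, backward stochastic parabolic equations, Carleman estimate, relaxed observability, $\phi$-null controllability.}

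\begin{abstract}
We give a short, self-contained proof of the Carleman estimate of Lecaros, P\'erez and Prado for semi-discrete backward stochastic parabolic operators. The setting is theirs: a uniform mesh of size $h$ on the unit cube in arbitrary dimension, Dirichlet conditions, a diagonal, uniformly elliptic, Lipschitz diffusion, and a Carleman parameter up to a small multiple of $1/h$. A factorization of the first-order part of the conjugated operator reduces the cross-product to two squares and a remainder, and It\^o's formula is used once. Relaxed observability and $\phi$-null controllability with two controls follow, for lower-order coefficients whose discrete norms are bounded uniformly in $h$.
\end{abstract}
\maketitle

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $B$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$. For a Euclidean space $H$, we write $L^2_{\mathcal F_t}(\Omega;H)$ for the square-integrable $\mathcal F_t$-measurable variables and $L^2_{\mathbb F}(0,T;H)$ for the square-integrable progressive processes with values in $H$.

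Let $n\ge2$, let $G\triangleq(0,1)^n$, and let $G_0\subset G$ be open and nonempty. We study finite-difference versions of stochastic heat equations in $G$ with principal part $\sum_i\partial_i(\gamma_i\partial_i\,\cdot)$. The $\gamma_i=\gamma_i(x)$ are positive Lipschitz functions with
\begin{equation}\label{eq:reg}
\operatorname{reg}(\gamma)\triangleq\operatorname*{ess\,sup}_{x\in G,\ 1\le i\le n}\Big(\gamma_i+\frac1{\gamma_i}+|\nabla\gamma_i|^2\Big)\le\gamma_0 .
\end{equation}
In the continuous setting, the controllability of stochastic heat equations was studied by Barbu, R\u a\c scanu and Tessitore \cite{BRT}. Tang and Zhang \cite{TZ} proved null controllability with one control in the drift and one in the diffusion, using a stochastic form of the Carleman estimate of Fursikov and Imanuvilov \cite{FI}.

We now describe the discrete setting. For $N\in\mathbb N$ put $h\triangleq1/(N+1)$, $\M\triangleq G\cap h\mathbb Z^n$ and $\M_0\triangleq G_0\cap\M$. Let $L^2_h(\M)$ be the space of real functions on $\M$. \emph{Its elements are always extended by zero to $h\mathbb Z^n$}, which encodes the Dirichlet condition. With $e_1,\dots,e_n$ the canonical basis, set
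\[
A_iv(x)\triangleq\frac{v(x+\frac h2e_i)+v(x-\frac h2e_i)}2,\qquad
D_iv(x)\triangleq\frac{v(x+\frac h2e_i)-v(x-\frac h2e_i)}h,\qquad
Lv\triangleq\sum_{i=1}^nD_i(\gamma_iD_iv).
\]
For finitely supported functions on a translate of $h\mathbb Z^n$, let $\langle u,v\rangle\triangleq h^n\sum_xu(x)v(x)$, with norm $\|\cdot\|$, and let $\|Dv\|^2\triangleq\sum_i\|D_iv\|^2$. A subscript $\M$ or $\M_0$ restricts the sum to that set. The norms $\|\cdot\|_{L^p_h}$ are defined with the same measure. The operators $A_i,D_j$ commute, and
\begin{equation}\label{eq:rules}
D_i(uv)=D_iu\,A_iv+A_iu\,D_iv,\qquad \langle D_iu,v\rangle=-\langle u,D_iv\rangle,\qquad \|A_iv\|\le\|v\|.
\end{equation}

The controlled system is
\begin{equation}\label{eq:forward}
dy-Ly\,dt=\Big(\sum_{i=1}^nA_iD_i(a_{1i}y)+a_2y+\chi_{\M_0}u\Big)dt+(a_3y+v)\,dB\quad\text{in }\M\times(0,T),\qquad y(0)=y_0 .
\end{equation}
Its coefficients are progressive processes. We assume that, for an exponent $n^*\ge n$ with $n^*>2$ and a constant $M$, both independent of $h$,
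\begin{equation}\label{eq:lower}
\sum_{i=1}^n\|a_{1i}\|_{L^\infty_h}+\|a_2\|_{L^{n^*}_h}+\|a_3\|_{L^\infty_h}\le M\qquad\text{a.e. in }(0,T)\times\Omega .
\end{equation}
System \eqref{eq:forward} need not be null controllable, because an eigenfunction of $L$ can vanish on $\M_0$; see \cite{Boyer,LPP}. One asks instead for \emph{$\phi$-null controllability}: controls whose cost is bounded uniformly in $h$ and for which $\E\|y(T)\|^2\le C\phi(h)\E\|y_0\|^2$. Here $\phi$ is positive and nondecreasing, tends to zero with $h$, and satisfies
\begin{equation}\label{eq:phi}
\liminf_{h\to0}e^{\kappa/h}\phi(h)>0\qquad\text{for every }\kappa>0 .
\end{equation}

For deterministic equations, results of this kind were obtained from discrete Carleman estimates by Boyer, Hubert and Le Rousseau \cite{BHL} and by Boyer and Le Rousseau \cite{BL}. Zhao \cite{Zhao} treated the stochastic problem in dimension one, and Lecaros, P\'erez and Prado \cite{LPP} treated it in arbitrary dimension. Semilinear versions appear in \cite{WZ,LPP2}. The proof in \cite{LPP} adds three correction terms to the conjugated operator and expands a cross-product into fifteen terms. It estimates them using \cite{BL} and the weight asymptotics of \cite{BHL,Perez}, and then removes a local gradient term by a separate argument. More recently, L\"u and Wang \cite{LW} showed how to transfer continuous Carleman estimates to fully discrete schemes. Their result is deterministic and, for the heat equation, reaches parameters of order $h^{-4/5}$, whereas \cite{LPP} reaches $h^{-1}$.

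Our purpose is to prove the estimate of \cite{LPP} directly, with no discrete calculus beyond \eqref{eq:rules} and shifts of a summation index. Up to a harmless error, we write the conjugated operator as $S-2mYm$. Here $S$ is symmetric, $m$ is a positive function, and $Y$ is a centered difference operator whose coefficients are Lipschitz uniformly in all parameters. The main observation is that
\[
mSm^{-1}=S-\lambda Y+\text{remainder},
\]
where $\lambda$ is the convexity parameter of the weight. The leading gradient term of the cross-product is therefore the square $\lambda\|Ymz\|^2$, and the other gradient terms need only be bounded, not computed. Ellipticity converts them into a term of order zero, so no local gradient term arises. The boundary is handled by checking one sign.

Several ingredients are borrowed. The weights are those of \cite{FI}, regularized in time as in \cite{BL}. The splitting of a conjugated lattice Laplacian into a $\cosh$ part and a $\sinh$ part appears, for constant coefficients, in \cite{FV,FRRS}. Multiplication by the symmetric part, and the favorable sign of the It\^o correction, come from \cite{TZ} and are also used in \cite{Zhao,LPP}. We express this step as the differential of $\langle Sz,z\rangle$, as in logarithmic convexity arguments \cite{EKPV}. Convexification and the recovery of the gradient by ellipticity are classical \cite[Chapter VIII]{Hor}. The simplification comes from combining these with the factorization above and with extension by zero.

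Section \ref{sec:carleman} contains the whole proof of the Carleman estimate. Section \ref{sec:control} deduces observability and controllability by the usual arguments, and Section \ref{sec:remarks} comments on the scope of the method. Appendix \ref{sec:sobolev} proves a Sobolev inequality that is needed only for the potential $a_2$.

\section{The Carleman estimate for the backward operator}\label{sec:carleman}

The weight is built from a function $\psi$ with the following properties.

\medskip
\noindent\textbf{Assumption.} The function $\psi$ is positive and of class $C^2$ in a neighborhood of $\overline G$, and for some $c>0$
\begin{equation}\label{eq:psi}
|\nabla\psi|\ge c\ \text{ in }G\setminus G_0,\qquad \partial_\nu\psi\le0\ \text{ on each face of }G,
\end{equation}
where $\nu$ is the outward normal.
\medskip

An example is $\psi(x)=n+1-|x-x_0|^2$ with $x_0\in G_0$. For $K>\max_{\overline G}\psi$, $\lambda\ge1$, $\tau>0$ and $0<\delta<1/2$, put
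\[
\varphi\triangleq e^{\lambda\psi}-e^{\lambda K},\qquad
\theta(t)\triangleq\frac1{(t+\delta T)(T+\delta T-t)},\qquad
s\triangleq\tau\theta,\qquad r\triangleq e^{s\varphi}.
\]

\begin{theorem}\label{thm:carleman}
Let $\gamma_0>0$ and let $\psi$ satisfy the Assumption. There is $\lambda_0=\lambda_0(n,\psi,c,\gamma_0)\ge1$ such that, for every $\lambda\ge\lambda_0$, there are $C>0$, $\tau_0\ge1$ and $\varepsilon_0>0$, depending only on $n,\psi,c,\gamma_0,\lambda,K$, with the following property. Suppose that
\[
\operatorname{reg}(\gamma)\le\gamma_0,\qquad 0<\delta<\tfrac12,\qquad \tau\ge\tau_0(T+T^2),\qquad h\max_{[0,T]}s\le\varepsilon_0 .
\]
Let $f,g\in L^2_{\mathbb F}(0,T;L^2_h(\M))$, and let $w$ be a continuous adapted $L^2_h(\M)$-valued process such that $dw+Lw\,dt=f\,dt+g\,dB$ in $\M\times(0,T)$. Then
\begin{equation}\label{eq:carleman}
\begin{split}
\E\int_0^T&\Big(s^3\|rw\|^2+s\sum_{i=1}^n\|rD_iw\|^2+s\sum_{i=1}^n\|rA_iD_iw\|_\M^2\Big)dt\\
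&\le C\,\E\int_0^T\Big(s^3\|rw\|_{\M_0}^2+\|rf\|^2+s^2\|rg\|^2\Big)dt
+Ch^{-2}\,\E\Big(\|(rw)(0)\|^2+\|(rw)(T)\|^2\Big).
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
This is the Carleman estimate of \cite{LPP}, under slightly weaker assumptions on $\psi$ and with three misprints corrected. First, the exponential is printed there as $e^{2s\theta\varphi}$, while the conjugation and the application use $e^{2s\varphi}$. Second, some integrands there carry the negative factors $\varphi$ and $\varphi^3$, which must be read as powers of $|\varphi|$ or of $e^{\lambda\psi}$. Either choice only changes $C$, so we omit them. Third, the definition of $\operatorname{reg}(\gamma)$ there uses the index $i$ in two roles. The form \eqref{eq:reg}, with the full gradient, is the one given by the same authors in \cite[(A1)]{LPP2}.
\end{remark}

The proof has three steps. We factor the conjugated operator, estimate the cross-product at a fixed time, and then apply It\^o's formula and return to $w$.

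\subsection{Factoring the conjugated operator}

Using a cutoff, extend $\psi|_{\overline G}$ to a nonnegative function in $C^2_c(\mathbb R^n)$. Extend $\gamma_i$ by composing it with the projection onto $\overline G$, which preserves its bounds and its Lipschitz constant. All operators below act on the whole lattice. In the rest of this section, $C$ and $\Oh(\cdot)$ depend only on $n,\psi,c,\gamma_0$, and \emph{not on $\lambda$}. The symbols $C_\lambda$ and $\Oh_\lambda(\cdot)$ may also depend on $\lambda$ and $K$.

Take $\varepsilon_0=\varepsilon$ and $\tau_0=2/\varepsilon$, where $\varepsilon\in(0,1]$ will be chosen small after $\lambda$. We have $\theta\ge T^{-2}$ and $\theta'=(2t-T)\theta^2$, hence $|\theta'|\le T\theta^2$ and $|\theta''|\le4T^2\theta^3$. The hypotheses therefore give
\begin{equation}\label{eq:s}
s^{-1}\le\varepsilon,\qquad sh\le\varepsilon,\qquad |s'|\le\varepsilon s^2,\qquad |s''|\le\varepsilon s^3 .
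\end{equation}
Define the functions
\begin{gather*}
\mu\triangleq s\lambda e^{\lambda\psi},\qquad m\triangleq\mu^{1/2},\qquad
\eta_i\triangleq sh\,\partial_i\varphi=h\mu\,\partial_i\psi,\qquad
\Gamma\triangleq\sum_{i=1}^n\gamma_i(\partial_i\psi)^2,\\
\alpha_i\triangleq\gamma_i\cosh\eta_i,\qquad
\beta_i\triangleq\frac{\gamma_i\sinh\eta_i}{h\mu},\qquad
V\triangleq\frac2{h^2}\sum_{i=1}^n(\alpha_i-\gamma_i)-s'\varphi ,
\end{gather*}
and, for finitely supported $\zeta$ on $h\mathbb Z^n$,
\[
S\zeta\triangleq\sum_{i=1}^nD_i(\alpha_iD_i\zeta)+V\zeta,\qquad
Y\zeta\triangleq\sum_{i=1}^n\beta_iA_iD_i\zeta,\qquad
\N(\zeta)^2\triangleq\|D\zeta\|^2+\|\mu\zeta\|^2 .
\]
The operator $S$ is symmetric.

By \eqref{eq:s}, both $\eta_i$ and $s'\varphi/\mu^2$ are $\Oh_\lambda(\varepsilon)$ in $W^{1,\infty}(\mathbb R^n)$. The functions $\cosh\eta$, $(\sinh\eta)/\eta$ and $2(\cosh\eta-1)/\eta^2$ are smooth and equal $1$ at $\eta=0$. Hence, for $\varepsilon$ small enough,
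\begin{equation}\label{eq:coef}
\|\alpha_i-\gamma_i\|_{W^{1,\infty}}+\|\beta_i-\gamma_i\partial_i\psi\|_{W^{1,\infty}}+\|\mu^{-2}V-\Gamma\|_{W^{1,\infty}}\le\frac1\lambda,
\qquad \lambda^2\le\mu\le\frac1{\lambda h}.
\end{equation}
We assume this from now on. In particular $\alpha_i$, $\beta_i$ and $\mu^{-2}V$ are $\Oh(1)$ in $W^{1,\infty}$, $\lambda^2h\le1$, and $\|Y\zeta\|\le C\N(\zeta)$.

\begin{lemma}\label{lem:conj}
We have
\begin{align}
rLr^{-1}-s'\varphi&=S-2mYm+R_1,& \|R_1\zeta\|&\le C_\lambda s\|\zeta\|,\label{eq:conj1}\\
mSm^{-1}&=S-\lambda Y+R_2,& \|R_2\zeta\|&\le C\N(\zeta).\label{eq:conj2}
\end{align}
\end{lemma}

\begin{proof}
Each of these operators couples a node only to itself and to its $2n$ neighbors. The norm of such a matrix is at most $2n+1$ times the supremum of the moduli of its entries, so it suffices to compare entries. Let $y=x\pm he_i$ and $\bar x=(x+y)/2$.

Since $s\varphi(y)-s\varphi(x)=\pm\eta_i(\bar x)+\Oh_\lambda(sh^2)$, the $(x,y)$ entry of $rLr^{-1}$ is
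\[
h^{-2}\gamma_i(\bar x)e^{s\varphi(x)-s\varphi(y)}=h^{-2}\alpha_i(\bar x)\mp h^{-1}(\mu\beta_i)(\bar x)+\Oh_\lambda(s).
\]
That of $S-2mYm$ is $h^{-2}\alpha_i(\bar x)\mp h^{-1}m(x)\beta_i(x)m(y)$. The two differ by $\Oh_\lambda(s)$, because $m(x)\beta_i(x)m(y)=(\mu\beta_i)(\bar x)+\Oh_\lambda(sh)$. The diagonal of $R_1$ is $2h^{-2}\sum_i(A_i-1)(\alpha_i-\gamma_i)$. The function $\alpha_i-\gamma_i=\gamma_i(\cosh\eta_i-1)$ has Lipschitz constant $\Oh_\lambda(s^2h^2)$, so this diagonal is $\Oh_\lambda(s^2h)=\Oh_\lambda(s)$. This proves \eqref{eq:conj1}.

The matrix $mSm^{-1}-S$ has zero diagonal, and its $(x,y)$ entry is
\[
h^{-2}\alpha_i(\bar x)\big(e^{\lambda(\psi(x)-\psi(y))/2}-1\big)=\mp\frac\lambda{2h}(\alpha_i\partial_i\psi)(x)+\Oh(\lambda^2).
\]
It therefore equals $-\lambda\sum_i\alpha_i(\partial_i\psi)A_iD_i$ up to an operator of norm $\Oh(\lambda^2)$. By \eqref{eq:coef} we have $\lambda|\alpha_i\partial_i\psi-\beta_i|\le C$ and $\lambda^2\le\mu$, and \eqref{eq:conj2} follows.
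\end{proof}

\subsection{A lower bound for the cross-product}

We begin with a lattice version of Rellich's identity.

\begin{lemma}\label{lem:rellich}
For finitely supported $\zeta$, we have $-\langle S\zeta,Y\zeta\rangle=\lambda\|\Gamma\mu\zeta\|^2+\Oh(\N(\zeta)^2)$.
\end{lemma}

\begin{proof}
For any function $k$ and any finitely supported $v$, a shift of the summation index gives
\begin{equation}\label{eq:shift}
-2\langle kv,A_jD_jv\rangle=h^n\sum_x\frac{k(x+he_j)-k(x)}h\,v(x)\,v(x+he_j).
\end{equation}
For the second-order part of $S$, the rules \eqref{eq:rules} yield
\[
-\langle D_i(\alpha_iD_i\zeta),\beta_jA_jD_j\zeta\rangle
=\langle\alpha_i(A_i\beta_j)D_i\zeta,A_jD_jD_i\zeta\rangle+\langle\alpha_i(D_i\beta_j)D_i\zeta,A_iA_jD_j\zeta\rangle .
\]
Both terms are $\Oh(\|D\zeta\|^2)$. For the first, use \eqref{eq:shift} with $v=D_i\zeta$ and the Lipschitz function $k=\alpha_iA_i\beta_j$. For the second, use the Cauchy--Schwarz inequality.

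For the potential, use \eqref{eq:shift} with $v=\zeta$ and $k=V\beta_j=\mu^2\cdot(\mu^{-2}V\beta_j)$. By \eqref{eq:coef}, the second factor has Lipschitz constant $\Oh(1)$ and equals $\Gamma\gamma_j\partial_j\psi+\Oh(1/\lambda)$. Since $\lambda^2h\le1$, the first satisfies $\mu^2(x+he_j)=\mu^2(x)(1+2\lambda h\,\partial_j\psi(x)+\Oh(h))$. Thus
\[
\frac{k(x+he_j)-k(x)}h=\mu^2(x)\Big(2\lambda\big(\Gamma\gamma_j(\partial_j\psi)^2\big)(x)+\Oh(1)\Big).
\]
Replacing $\zeta(x+he_j)$ by $\zeta(x)$ in \eqref{eq:shift} costs at most $C\|\lambda h\mu^2\zeta\|\,\|D_j\zeta\|\le C\N(\zeta)^2$, because $\lambda h\mu\le1$. Summing over $j$ gives $-\langle V\zeta,Y\zeta\rangle=\lambda\|\Gamma\mu\zeta\|^2+\Oh(\N(\zeta)^2)$.
\end{proof}

\begin{proposition}\label{prop:cross}
There is $\lambda_0=\lambda_0(n,\psi,c,\gamma_0)\ge1$ such that, if $\lambda\ge\lambda_0$ and \eqref{eq:coef} holds, then for every $z\in L^2_h(\M)$ the function $\zeta=mz$ satisfies
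\begin{equation}\label{eq:cross}
\N(\zeta)^2\le\|Sz\|_\M^2-4\langle Sz,mY\zeta\rangle_\M+C\|\mu\zeta\|_{\M_0}^2 .
\end{equation}
\end{proposition}

\begin{proof}
On the whole lattice, \eqref{eq:conj2} and Lemma \ref{lem:rellich} give
\begin{equation}\label{eq:squares}
-\langle Sz,mY\zeta\rangle=-\langle mSm^{-1}\zeta,Y\zeta\rangle=\lambda\|Y\zeta\|^2+\lambda\|\Gamma\mu\zeta\|^2+\Oh(\N(\zeta)^2).
\end{equation}
A node $x\notin\M$ contributes to the left side only if it has a neighbor $y\in\M$. In that case $x$ lies on a face with outward normal $\nu=\pm e_i$, and $y=x-h\nu$ is its only neighbor in $\M$. Hence
\[
Sz(x)=h^{-2}\alpha_i\big(\tfrac{x+y}2\big)z(y),\qquad Y\zeta(x)=\mp(2h)^{-1}\beta_i(x)m(y)z(y).
\]
The number $\pm\beta_i(x)$ has the sign of $\partial_\nu\psi(x)\le0$, so $Sz(x)\,Y\zeta(x)\ge0$. Restricting the sum to $\M$ can thus only increase the left side of \eqref{eq:squares}, and we obtain
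\begin{equation}\label{eq:lowerbound}
-4\langle Sz,mY\zeta\rangle_\M\ge4\lambda\|\Gamma\mu\zeta\|^2-C_1\N(\zeta)^2 .
\end{equation}

Next we use ellipticity. We have $\alpha_i\ge1/\gamma_0$, and $\|S\zeta-mSz\|\le C\lambda\N(\zeta)$ by \eqref{eq:conj2}. Therefore
\[
\gamma_0^{-1}\|D\zeta\|^2\le\langle V\zeta,\zeta\rangle-\langle S\zeta,\zeta\rangle
\le C\|\mu\zeta\|^2+|\langle Sz,m\zeta\rangle|+C\lambda\N(\zeta)\|\zeta\| .
\]
Since $\zeta$ vanishes outside $\M$ and $m,\lambda\le\mu$, it follows that $\N(\zeta)^2\le C\|\mu\zeta\|\big(\|Sz\|_\M+\N(\zeta)\big)$. By Young's inequality,
\begin{equation}\label{eq:elliptic}
\|Sz\|_\M^2\ge(C_1+1)\N(\zeta)^2-C_2\|\mu\zeta\|^2 .
\end{equation}
Neither $C_1$ nor $C_2$ depends on $\lambda$. By \eqref{eq:psi} we have $\Gamma\ge c^2/\gamma_0$ on $\M\setminus\M_0$, so $4\lambda\Gamma^2\ge C_2$ there once $\lambda\ge\lambda_0\triangleq\max\{1,C_2\gamma_0^2/(4c^4)\}$. Adding \eqref{eq:lowerbound} and \eqref{eq:elliptic} gives \eqref{eq:cross}.
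\end{proof}

\subsection{It\^o's formula and return to the original variable}

\begin{proof}[Proof of Theorem \ref{thm:carleman}]
Fix $\lambda\ge\lambda_0$, and put $z=rw$, $\zeta=mz$ and $F=rf-R_1z$. By \eqref{eq:conj1},
\[
dz=(-Sz+2mY\zeta+F)\,dt+rg\,dB\qquad\text{in }\M\times(0,T).
\]
The matrix $S$ is deterministic and symmetric. Writing $S'$ for its time derivative, It\^o's formula reads
\[
d\langle Sz,z\rangle=\Big(2\langle Sz,-Sz+2mY\zeta+F\rangle_\M+\langle S'z,z\rangle+\langle S(rg),rg\rangle\Big)dt+2\langle Sz,rg\rangle\,dB .
\]
The process $w$ solves a finite linear system with square-integrable data, so $\E\sup_t\|w\|^2<\infty$ and the stochastic integral has mean zero. Using $2\langle Sz,F\rangle_\M\le\|Sz\|^2_\M+\|F\|^2$ and then \eqref{eq:cross}, we get
\begin{equation}\label{eq:ito}
\E\int_0^T\N(\zeta)^2dt\le\E\int_0^T\Big(C\|\mu\zeta\|^2_{\M_0}+\|F\|^2+\langle S'z,z\rangle+\langle S(rg),rg\rangle\Big)dt-\E\langle Sz,z\rangle\Big|_0^T .
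\end{equation}

Since $\alpha_i>0$, $|V|\le C\mu^2$ and $\mu\le\min\{C_\lambda s,h^{-1}\}$, we have
\[
\|\mu\zeta\|^2_{\M_0}\le C_\lambda s^3\|z\|^2_{\M_0},\qquad
\langle S(rg),rg\rangle\le\langle Vrg,rg\rangle\le C_\lambda s^2\|rg\|^2,\qquad
|\langle Sz,z\rangle|\le Ch^{-2}\|z\|^2 .
\]
Moreover $\partial_t\alpha_i=\gamma_is'h\,\partial_i\varphi\,\sinh\eta_i=\Oh_\lambda(h^2s|s'|)$, so the entries of $S'$ are $\Oh_\lambda(s|s'|+|s''|)$. By \eqref{eq:conj1}, \eqref{eq:s} and $s\le\mu$,
\[
\|R_1z\|^2+|\langle S'z,z\rangle|\le C_\lambda\big(s^2+s|s'|+|s''|\big)\|z\|^2\le C_\lambda\varepsilon s^3\|z\|^2\le C_\lambda\varepsilon\N(\zeta)^2 .
\]
We now fix $\varepsilon$ so small that these two terms are absorbed in \eqref{eq:ito}. Then $\E\int_0^T\N(\zeta)^2dt$ is bounded by the right side of \eqref{eq:carleman}, with a constant $C_\lambda$.

Finally, write $w=\rho\zeta$ with $\rho=(mr)^{-1}$. The gradients of $\log\rho$ and $\log r$ are $\Oh_\lambda(s)$, so $\rho$ and $r$ change by a factor at most $C_\lambda$ over a distance $h$. The product rule and $s^{1/2}r\le\rho^{-1}$ give the pointwise bounds
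\[
s^{3/2}r|w|\le\mu|\zeta|,\qquad
s^{1/2}r|D_iw|\le C_\lambda\big(|D_i\zeta|+s|A_i\zeta|\big),\qquad
r|A_iD_iw|\le C_\lambda A_i\big(r|D_iw|\big).
\]
Hence the integrand on the left of \eqref{eq:carleman} is at most $C_\lambda\N(\zeta)^2$, and the theorem follows.
\end{proof}

\section{Observability and controllability of the semi-discrete system}\label{sec:control}

We now derive the two consequences stated in \cite{LPP}, following the scheme of \cite{BL,LPP}. The adjoint of \eqref{eq:forward} is
\begin{equation}\label{eq:adjoint}
dz+Lz\,dt=\Big(\sum_{i=1}^na_{1i}A_iD_iz-a_2z-a_3Z\Big)dt+Z\,dB\quad\text{in }\M\times(0,T),\qquad z(T)=z_T .
\end{equation}
For fixed $h$, this is a finite-dimensional linear backward equation with bounded coefficients. By \cite{PP}, each $z_T\in L^2_{\mathcal F_T}(\Omega;L^2_h(\M))$ determines a unique square-integrable adapted solution $(z,Z)$, and $\E\sup_t\|z\|^2+\E\int_0^T\|Z\|^2dt\le C_h\E\|z_T\|^2$. All other constants in this section depend only on $n,n^*,G_0,T,\gamma_0$ and $M$.

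\subsection{Relaxed observability for the backward equation}

\begin{theorem}\label{thm:obs}
Assume \eqref{eq:reg} and \eqref{eq:lower}. There are $C,\kappa,h_0>0$ such that, for $h\le h_0$, every solution of \eqref{eq:adjoint} satisfies
\[
\E\|z(0)\|^2\le C\Big(\E\int_0^T\big(\|z\|^2_{\M_0}+\|Z\|^2\big)dt+e^{-\kappa/h}\,\E\|z_T\|^2\Big).
\]
\end{theorem}

\begin{proof}
Let $f$ be the coefficient of $dt$ on the right of \eqref{eq:adjoint}. Lemma \ref{lem:sobolev} gives $\|f\|\le C(\|Dz\|+\|Z\|)$. The drift of $\|z\|^2$ therefore satisfies
\[
2\sum_{i=1}^n\langle\gamma_iD_iz,D_iz\rangle+2\langle f,z\rangle+\|Z\|^2\ge-C\|z\|^2 ,
\]
and consequently
\begin{equation}\label{eq:energy}
\E\|z(t_1)\|^2\le C\,\E\|z(t_2)\|^2\qquad\text{for }0\le t_1\le t_2\le T .
\end{equation}

We apply Theorem \ref{thm:carleman} to $w=z$ and $g=Z$, with the quadratic $\psi$ given after \eqref{eq:psi}, $K=n+2$ and $\lambda=\lambda_0$. Then $-C\le\varphi\le-c_0<0$ on $\overline G$. Lemma \ref{lem:sobolev} and the product rule give $\|a_2rz\|\le C\|D(rz)\|\le C(\sum_i\|rD_iz\|+s\|rz\|)$, so that
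\[
\|rf\|^2\le C\Big(s^2\|rz\|^2+\sum_{i=1}^n\|rD_iz\|^2+\sum_{i=1}^n\|rA_iD_iz\|_\M^2+\|rZ\|^2\Big).
\]
Since $s\ge\tau/T^2$, we can fix $\tau\ge\tau_0(T+T^2)$, independently of $h$ and $\delta$, so that the terms in $z$ are absorbed by the left side of \eqref{eq:carleman}.

Take $\delta=\tau h/(\varepsilon_0T^2)$, and choose $h_0$ so that $\delta<1/2$ for $h\le h_0$. Then
\[
\max_{[0,T]}s=s(0)=s(T)=\frac{\varepsilon_0}{(1+\delta)h}\in\Big[\frac{2\varepsilon_0}{3h},\frac{\varepsilon_0}h\Big].
\]
Thus Theorem \ref{thm:carleman} applies, and $h^{-2}r^2\le Ce^{-\kappa/h}$ on $\M$ at $t=0$ and $t=T$, with $\kappa=c_0\varepsilon_0$. We also have $s\ge1$ and $s^3r^2\le C$ on $\M\times[0,T]$. On $[T/4,3T/4]$ we have $s\le16\tau/(3T^2)$, and hence $s^3r^2\ge1/C$. Therefore
\[
\E\int_{T/4}^{3T/4}\|z\|^2dt\le C\,\E\int_0^T\big(\|z\|^2_{\M_0}+\|Z\|^2\big)dt+Ce^{-\kappa/h}\,\E\big(\|z(0)\|^2+\|z_T\|^2\big).
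\]
Applying \eqref{eq:energy} on both sides completes the proof.
\end{proof}

\subsection{Controllability of the forward equation}

\begin{theorem}\label{thm:control}
Assume \eqref{eq:reg} and \eqref{eq:lower}, and let $\kappa,h_0$ be as in Theorem \ref{thm:obs}. There is $C>0$ such that, for $h\le h_0$ and $y_0\in L^2_{\mathcal F_0}(\Omega;L^2_h(\M))$, there are controls $u\in L^2_{\mathbb F}(0,T;L^2_h(\M_0))$ and $v\in L^2_{\mathbb F}(0,T;L^2_h(\M))$ for which the solution of \eqref{eq:forward} satisfies
\[
\E\int_0^T\big(\|u\|_{\M_0}^2+\|v\|^2\big)dt+e^{\kappa/h}\,\E\|y(T)\|^2\le C\,\E\|y_0\|^2 .
\]
\end{theorem}

\begin{proof}
We use the penalized Hilbert Uniqueness Method; see \cite{Boyer}. For fixed $h$, the form
\[
b(\hat z_T,z_T)\triangleq\E\int_0^T\big(\langle\hat z,z\rangle_{\M_0}+\langle\hat Z,Z\rangle\big)dt+e^{-\kappa/h}\,\E\langle\hat z_T,z_T\rangle
\]
is an inner product on $L^2_{\mathcal F_T}(\Omega;L^2_h(\M))$ equivalent to the usual one. By Theorem \ref{thm:obs} and the Riesz theorem, there is $\hat z_T$ such that
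\[
b(\hat z_T,z_T)=\E\langle y_0,z(0)\rangle\ \text{ for all }z_T,\qquad b(\hat z_T,\hat z_T)\le C\,\E\|y_0\|^2 .
\]
Choose $u=-\hat z|_{\M_0}$ and $v=-\hat Z$. Since $L$ is symmetric and $A_iD_i$ is skew-symmetric, It\^o's formula for $\langle y,z\rangle$ gives
\[
\E\langle y(T),z_T\rangle=\E\langle y_0,z(0)\rangle+\E\int_0^T\big(\langle u,z\rangle_{\M_0}+\langle v,Z\rangle\big)dt=e^{-\kappa/h}\,\E\langle\hat z_T,z_T\rangle .
\]
Thus $y(T)=e^{-\kappa/h}\hat z_T$, and the quantity to be bounded equals $b(\hat z_T,\hat z_T)$.
\end{proof}

If $\phi$ is positive and nondecreasing and satisfies \eqref{eq:phi}, then $e^{-\kappa/h}\le C_\phi\,\phi(h)$ on $(0,h_0]$. Theorems \ref{thm:obs} and \ref{thm:control} therefore give the $\phi$-observability inequality and the $\phi$-null controllability result of \cite{LPP}.

\section{Concluding remarks}\label{sec:remarks}

The proof of Theorem \ref{thm:carleman} uses one derivative of $\gamma$ and two of $\psi$. It uses the time weight only through \eqref{eq:s}, so \eqref{eq:carleman} holds for every positive $s\in C^2([0,T])$ satisfying those four inequalities with $\varepsilon=\varepsilon_0$. The noise enters only through the term $\langle S(rg),rg\rangle$. With finitely many independent Brownian motions this term becomes a sum, and nothing else changes.

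As in \cite{LPP}, the mesh is uniform, the diffusion is diagonal, and the control $v$ acts on all of $\M$. We make no claim about removing these restrictions.

\appendix
\section{A discrete Sobolev inequality}\label{sec:sobolev}

\begin{lemma}\label{lem:sobolev}
If $n^*\ge n$ and $n^*>2$, there is $C=C(n,n^*)$ such that $\|av\|\le C\|a\|_{L^{n^*}_h}\|Dv\|$ for all $a,v\in L^2_h(\M)$.
\end{lemma}

\begin{proof}
Let $1/p=1/2-1/n^*$. By H\"older's inequality, it suffices to show that $\|v\|_{L^p_h}\le C\|Dv\|$. Since $p<\infty$ and $1/p\ge1/2-1/n$, the classical Sobolev inequality $\|\tilde v\|_{L^p(G)}\le C\|\nabla\tilde v\|_{L^2(G)}$ holds on $H^1_0(G)$. Apply it to the continuous interpolant $\tilde v$ of $v$ that is affine in each variable on each mesh cell. Equivalence of norms on a reference cell and scaling give $\|v\|_{L^p_h}\le C\|\tilde v\|_{L^p(G)}$. At each point of a cell, $\partial_i\tilde v$ is a convex combination of the values of $D_iv$ on the edges of that cell parallel to $e_i$. Hence $\|\nabla\tilde v\|_{L^2(G)}\le C\|Dv\|$.
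\end{proof}

\end{document}
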